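\documentclass[reqno,a4paper,10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{ass}{A}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\Sp}{\mathbb S}
\newcommand{\M}{\mathcal M}
\newcommand{\W}{\mathcal W}
\newcommand{\LL}{\mathcal L}
\newcommand{\Err}{\mathcal E}
\newcommand{\de}{\,\mathrm d}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Mean-field limit of generic mixtures of experts up to infinite training time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
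We study the mean-field limit of a Mixture of Experts (MoE) trained by noiseless gradient flow, over the whole time axis. For binary labels and an open and dense set of smooth experts, we prove that propagation of chaos is uniform in time for a generic initial law, with no hypothesis on the training trajectory. For an arbitrary initial law it is uniform in time if and only if the final losses converge, and this happens whenever the mean-field flow ends at a locally optimal distribution. The same holds for arbitrary labels when the number of examples is at most $3d+1$, where $d$ is the number of parameters of one expert. The main tool is a H\"older bound on the displacement of the parameters in terms of the decrease of the loss, with constants independent of the number of experts, of the initialization and of time. We also treat experts generated by quantum circuits.
\end{abstract}

\maketitle
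\tableofcontents

\section{Introduction}

A common way to build a large learning model is to average many small ones. The result is called a mixture of experts \cite{JJNH}. The construction is well suited to quantum machine learning, where each expert can be a small parametric circuit that is run on its own \cite{MPD,TBD}. We consider the uniform mixture and the quadratic loss
\begin{equation}\label{model}
F(\Theta,x)=\frac1N\sum_{i=1}^Nf(\theta^i,x),\qquad
\LL(\Theta)=\frac12\sum_{j=1}^n\bigl(F(\Theta,x_j)-y_j\bigr)^2 .
\end{equation}
The parameters $\theta^i$ lie in the torus $\T^d$. They are initialized independently with a law $\mu_0$ and trained by the gradient flow $\dot\Theta_t=-N\nabla\LL(\Theta_t)$.

For large $N$ the empirical measure $\mu^N_t$ of the parameters follows the solution $\mu_t$ of a nonlinear continuity equation, and the experts behave like independent particles $\bar\theta^i_t$ with law $\mu_t$. This is the propagation of chaos \cite{Szn} underlying the mean-field theory of neural networks \cite{CB,MMN,MMM}. For the model \eqref{model} with $d>4$, Melchor Hernandez, Pastorello and De Palma \cite[Theorem 3.2]{MPD} prove
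\begin{equation}\label{old}
\E\W_2^2(\mu_t^N,\mu_t)\le C(T)\bigl(N^{-2/d}+N^{-1/2}\bigr),\qquad t\le T,
\end{equation}
together with a pathwise bound on $[0,T]$. Fluctuations at fixed times are studied in \cite{MH}. The constant $C(T)$ diverges with $T$, so \eqref{old} does not describe the fully trained mixture. Ref.~\cite{MPD} poses the problem of finding bounds that are uniform in time.

Such bounds are known when noise or regularization provides a contraction \cite{CRW,GNS}. For the plain gradient flow, Ref.~\cite{CRBV} controls the fluctuations at large times after $N$ has been sent to infinity, and Ref.~\cite{GWB} reaches polynomial times under local strong convexity and a stability hypothesis. The closest results to ours are those of Glasgow and Bruna \cite{GB} and of Wang and Yang \cite{WY}. Ref.~\cite{GB} proves time-uniform polynomial bounds on the output error when the square root of the mean-field excess loss is integrable in time. Ref.~\cite{WY} shows that, on a finite training set, the training predictions converge uniformly in time as soon as the mean-field loss tends to zero, and it finds the sharp logarithmic rates for slow decay. In our setting both results require perfect fitting, and their time-uniform conclusions concern the predictions on the training inputs. Perfect fitting is impossible, for instance, when $|f|<1$ and the labels are $\pm1$.

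\subsection{Our results}
We control the parameters themselves, and hence the prediction at every input, whether or not the loss tends to zero. The error that we consider is
\begin{equation}\label{error}
\Err_N\coloneqq\E\sup_{t\ge0}\W_2^2(\mu_t^N,\mu_t)+\frac1N\sum_{i=1}^N\E\sup_{t\ge0}|\theta_t^i-\bar\theta_t^i|^2 .
\end{equation}
Let $\LL_t$ and $\LL^N_t$ be the losses of the mean-field flow and of the finite mixture. Both are nonincreasing, and we call their limits $\LL_\infty$ and $\LL_\infty^N$. The following statement summarizes Theorems \ref{main} and \ref{generic}.

\begin{thm}\label{informal}
Fix the training set. Suppose either that the experts are normalized by $|f|\le1$ and $\max_j|y_j|\ge1$, as in binary classification, or that $n\le3d+1$. For an open and dense set of smooth experts there are $C,c,\gamma>0$ such that, for every initial law $\mu_0$, the flow $\mu_t$ has a limit $\mu_\infty$ and, for all $N$,
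\begin{equation}\label{new}
\Err_N\le C\Bigl(\frac1N+\bigl(\LL_{c\log N}-\LL_\infty\bigr)+\E\bigl(\LL_\infty-\LL_\infty^N\bigr)_+\Bigr)^{\gamma}.
\end{equation}
In particular, $\Err_N\to0$ if and only if $\LL^N_\infty\to\LL_\infty$ in probability. This is the case
\begin{itemize}
\item for all $\mu_0$ in a dense $G_\delta$ set of initial laws;
\item for every $\mu_0$ such that $\mu_\infty$ is locally optimal, and so whenever the mean-field loss tends to its minimum, at any speed.
\end{itemize}
\end{thm}

The first two terms in \eqref{new} always tend to zero. Thus the mean-field description can fail only if the finite mixture ends with a smaller loss than the infinite one. This does happen for some initial laws, for an open set of experts (Proposition \ref{example}), so the dense $G_\delta$ cannot be replaced by the set of all laws. For an absolutely continuous law, such as the uniform one, failure requires a positive fraction of the mean-field experts to stop at a saddle with semidefinite Hessian. We do not rule out that case. We also note that the rate in \eqref{new} is weaker than the rate in \eqref{old} on a fixed time interval.

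The core of the paper is Theorem \ref{rigid}: along any solution, the mean square displacement over a time interval is bounded by a power of the loss dissipated in that interval. For fixed $N$ and analytic $f$, bounds of this type follow from {\L}ojasiewicz's gradient inequality \cite{Loj}. The constants in such inequalities can degenerate as $N\to\infty$; see \cite{HC}, where a mean-field inequality is taken as a hypothesis. We do not use a gradient inequality. We show instead that a slow solution is close to a bounded number of clusters, that the clusters barely exchange mass near a time at which their number is largest, and that generically clusters of fixed masses have no curve of equilibria along which to move.

Several other ingredients are borrowed. Combining a finite-time estimate with the monotonicity of the loss is the method of \cite{CB,GB,WY}. The passage from semicontinuity to generic continuity is classical in dynamics \cite{Pugh}, and the avoidance of strict saddles is a standard stable-manifold argument \cite{LSJR}. Finite multiplicity in generic families goes back to Tougeron \cite{Tou}, and Kergin interpolation is used to count zeros in \cite{GS}.

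Section \ref{sec:prelim} fixes the notation. Section \ref{sec:main} proves the main theorem under two assumptions that involve only the expert and the labels, and Section \ref{sec:generic} shows that these assumptions are generic. Section \ref{sec:quantum} deals with quantum circuits, and Section \ref{sec:concl} lists the questions that remain.

\section{Preliminaries and notation}\label{sec:prelim}

\subsection{Training data}
The inputs $x_1,\dots,x_n$ are distinct, and the label vector $y\in\R^n$ is fixed throughout. Training depends on $f$ only through
\[
\phi(\theta)\coloneqq\bigl(f(\theta,x_1),\dots,f(\theta,x_n)\bigr),
\]
which we also call the expert. We assume $\phi\in C^\infty(\T^d,\R^n)$, where $\T^d=(\R/2\pi\mathbb Z)^d$, and we use the $C^\infty$ topology. For $u\in\R^n$ let $g_u\coloneqq u\cdot\phi$. The residual, the loss and the tangent kernel of a probability measure $\mu$ are
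\[
r(\mu)\coloneqq y-\int\phi\de\mu,\qquad
\LL(\mu)\coloneqq\frac12|r(\mu)|^2,\qquad
K(\mu)\coloneqq\int D\phi\,D\phi^{\top}\de\mu .
\]
Thus $u^\top K(\mu)u=\int|\nabla g_u|^2\de\mu$.

\subsection{The Wasserstein distance of order 2}
We write $|\theta-\theta'|$ for the flat Euclidean distance on $\T^d$, which is equivalent to the $\ell^1$ distance of \cite{MPD}. For random variables we put $\norm{X-Y}\coloneqq(\E|X-Y|^2)^{1/2}$. Then $\W_2(\mu,\nu)$ is the minimum of $\norm{X-Y}$ over all couplings $X\sim\mu$, $Y\sim\nu$. The space $\M(\T^d)$ of probability measures is compact for $\W_2$, and $r$, $\LL$, $K$ are Lipschitz on it. By \cite[Theorem 1]{FG}, the empirical measure of $N$ independent samples from any $\mu_0$ satisfies
\begin{equation}\label{FG}
\E\W_2(\mu_0^N,\mu_0)\le C_d\,N^{-1/(d+4)} .
\end{equation}

\subsection{Particle systems and propagation of chaos}
Given a random variable $X_0$ with values in $\T^d$, on any probability space, consider
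\begin{equation}\label{flow}
\dot X_t=\nabla g_{r_t}(X_t),\qquad r_t\coloneqq r(\nu_t),\qquad\nu_t\coloneqq\mathrm{Law}(X_t).
\end{equation}
The drift is Lipschitz in the position and in the law. So there is a unique global solution, the curve $\nu_t$ depends only on $\nu_0$, and two such curves satisfy $\W_2(\nu_t,\nu_t')\le e^{Ct}\W_2(\nu_0,\nu_0')$ \cite{Dob,Szn}. The curve solves $\partial_t\nu_t=-\nabla\cdot(\nu_t\nabla g_{r_t})$, and
\begin{equation}\label{diss}
\dot r_t=-K(\nu_t)r_t,\qquad\frac{\mathrm d}{\mathrm dt}\LL(\nu_t)=-\E|\dot X_t|^2 .
\end{equation}
We denote the final loss by $\ell(\nu_0)\coloneqq\inf_t\LL(\nu_t)$.

The mean-field flow $\mu_t$ is the case $\nu_0=\mu_0$. The training of $N$ experts is also a case of \eqref{flow}: take the uniform probability on $\{1,\dots,N\}$ and $X_t(i)=\theta^i_t$. In particular $\LL_\infty=\ell(\mu_0)$ and $\LL^N_\infty=\ell(\mu_0^N)$. The independent particles $\bar\theta^i_t$ start from $\theta^i_0$ and follow the field $\nabla g_{r(\mu_t)}$. By Gr\"onwall's inequality,
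\begin{equation}\label{finite}
\sup_{t\le T}\Bigl(\W_2(\mu^N_t,\mu_t)+\max_i|\theta^i_t-\bar\theta^i_t|\Bigr)\le Ce^{CT}\W_2(\mu_0^N,\mu_0).
\end{equation}

\section{Mean-field limit for infinite training time}\label{sec:main}

Our first assumption is void when the data cannot be fitted exactly.

\begin{ass}\label{A1}
Every $\mu\in\M(\T^d)$ with $r(\mu)=0$ satisfies $\dim\ker K(\mu)\le1$.
\end{ass}

The second says, in quantitative form, that there are finitely many equilibria with prescribed masses. For a probability vector $m=(m_1,\dots,m_k)$, with zero entries allowed, and for $z=(\lambda,u,p_1,\dots,p_k)\in\R\times\Sp^{n-1}\times(\T^d)^k$, let
\begin{equation}\label{Gm}
G_m(z)\coloneqq\Bigl(\lambda u+\sum_{i=1}^km_i\phi(p_i)-y,\ \nabla g_u(p_1),\dots,\nabla g_u(p_k)\Bigr)\in\R^{n+kd}.
\end{equation}
A zero of $G_m$ describes a stationary measure $\sum_im_i\delta_{p_i}$ with residual $\lambda u$.

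\begin{ass}\label{A2}
There are integers $k\ge1$, $J\ge2$ and constants $C_0>0$, $a\in(0,1]$ with the following properties. For every $u\in\Sp^{n-1}$ and all $p_0,\dots,p_k\in\T^d$,
\begin{equation}\label{P1}
\min_{i\ne j}|p_i-p_j|\le C_0\max_j|\nabla g_u(p_j)|^a .
\end{equation}
For every probability vector $m\in\R^k$ and all $z^1,\dots,z^J\in[0,|y|+\max|\phi|]\times\Sp^{n-1}\times(\T^d)^k$,
\begin{equation}\label{P2}
\min_{i\ne j}\mathrm{dist}(z^i,z^j)\le C_0\max_j|G_m(z^j)|^a .
\end{equation}
\end{ass}

Taking a maximal separated subset in \eqref{P1}, we get, for every unit vector $u$ and every $\tau\ge0$,
\begin{equation}\label{cover}
\{|\nabla g_u|\le\tau\}\ \text{ is covered by $k$ closed balls of radius }C_0\tau^a .
\end{equation}
Unless stated otherwise, constants in this section depend only on $\phi$ and $y$.

\begin{thm}\label{rigid}
Suppose that A\ref{A1} and A\ref{A2} hold. There are $C>0$ and $\gamma_0\in(0,1]$ such that every solution of \eqref{flow} satisfies, for all $0\le t_0\le t_1$,
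\begin{equation}\label{holder}
\E\sup_{t_0\le t\le t_1}|X_t-X_{t_0}|^2\le C\bigl(\LL(\nu_{t_0})-\LL(\nu_{t_1})\bigr)^{\gamma_0}.
\end{equation}
\end{thm}

\begin{proof}
Let $\Delta\coloneqq|r_{t_0}|-|r_{t_1}|$. We have $\Delta^2\le2(\LL(\nu_{t_0})-\LL(\nu_{t_1}))$, and the torus is bounded. So it suffices to bound $\E\sup_t|X_t-X_{t_0}|$ by a constant times a power of $\Delta$. If $\Delta=0$ the solution is constant, and therefore we may assume $0<\Delta\le1$.

By \eqref{diss} the residual never vanishes. We pass to the time $s\in[0,S]$ defined by $\mathrm ds=|r_t|\de t$, and we write $r_s=\lambda_su_s$ with $\lambda_s>0$ and $|u_s|=1$. Then
\[
X_s'=\nabla g_{u_s}(X_s),\qquad\lambda_s'=-\E|X_s'|^2 .
\]
Hence the random variable $Q\coloneqq\int_0^S|X_s'|^2\de s$ has mean $\Delta$. Put $h\coloneqq\Delta^{1/3}$, and call $s$ a \emph{slow time} if $\E|X_s'|^2\le h^2$. The slow times form a compact set $\mathcal T$, and its complement in $[0,S]$ has measure at most $\Delta/h^2=h$. Since $|X'_s|\le C$,
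\begin{equation}\label{fast}
\text{every particle travels a total length at most $Ch$ at times outside $\mathcal T$.}
\end{equation}
We may thus assume $\mathcal T\ne\emptyset$. Let $\delta\coloneqq\max_{s,s'\in\mathcal T}\norm{X_s-X_{s'}}$.

\smallskip
\emph{Step 1: the direction of the residual.} We claim that
\begin{equation}\label{direction}
\min_\pm|u_s\pm u_{s'}|\le C\bigl(\norm{X_s-X_{s'}}+h\bigr)\qquad\text{for }s,s'\in\mathcal T .
\end{equation}
This is trivial for $n=1$. For $n\ge2$ let $\kappa(\mu)$ be the second smallest eigenvalue of $K(\mu)$. By A\ref{A1} and compactness, $|r(\mu)|+\kappa(\mu)\ge2c_*>0$ for all $\mu$. If $|r_s|\ge c_*$, the claim follows from $|u_s-u_{s'}|\le2|r_s-r_{s'}|/|r_s|$. Otherwise $\kappa(\nu_s)\ge c_*$. Both $u=u_s$ and $u=u_{s'}$ satisfy
\[
\bigl(u^\top K(\nu_s)u\bigr)^{1/2}\le h+C\norm{X_s-X_{s'}}.
\]
So, up to sign, both lie within $C(h+\norm{X_s-X_{s'}})$ of the same lowest unit eigenvector of $K(\nu_s)$. This proves \eqref{direction}.

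\smallskip
\emph{Step 2: single particles.} Let $I\subset[0,S]$ be an interval and let $s_0\in I\cap\mathcal T$. Let $h\le\rho\le1+\operatorname{diam}\T^d$, and suppose that $\norm{X_s-X_{s_0}}\le\rho$ for all $s\in I\cap\mathcal T$. We claim that, pointwise on the probability space,
\begin{equation}\label{single}
\sup_{s\in I}|X_s-X_{s_0}|\le C_1\rho^a+Q/\rho .
\end{equation}
By \eqref{direction} we have $|\nabla g_{u_s}|\ge|\nabla g_{u_{s_0}}|-C_2\rho$ on $\T^d$ for $s\in I\cap\mathcal T$. Let $A\coloneqq\{|\nabla g_{u_{s_0}}|\le(C_2+1)\rho\}$. We estimate the measure of the range of the Lipschitz function $s\mapsto|X_s-X_{s_0}|$ on $I$. By \eqref{cover}, the times at which $X_s\in A$ contribute at most $C\rho^a$. By \eqref{fast}, the times outside $\mathcal T$ contribute at most $Ch\le C\rho^a$. At the remaining times $|X_s'|\ge\rho$, so they contribute at most $Q/\rho$. The range is an interval containing $0$, and \eqref{single} follows.

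With $I=[0,S]$ and $\rho=\delta+h$, inequality \eqref{single} gives
\[
\E\sup_s|X_s-X_0|\le C\bigl((\delta+h)^a+h^2\bigr).
\]
It remains to bound $\delta$ by a power of $h$.

\smallskip
\emph{Step 3: clusters.} For $1\le l\le k$ define
\[
q_l\coloneqq\max_{s\in\mathcal T}\ \min\bigl\{\norm{X_s-Y}:\ Y\text{ takes at most $l$ values}\bigr\}.
\]
The minimum is attained by projecting $X_s$ onto an optimal set of $l$ points, and it is continuous in $s$. At a slow time, the event $|\nabla g_{u_s}(X_s)|>h^{1/2}$ has probability at most $h$. Hence \eqref{cover} gives $q_k\le Ch^{a/2}$.

Set $\sigma_0\coloneqq\delta$, $\sigma_l\coloneqq\min\{\delta,q_l\}$ and $b\coloneqq a^2/3$. In the next two steps we prove
\begin{equation}\label{recursion}
\sigma_{l-1}\le C(q_l+h)^b,\qquad1\le l\le k .
\end{equation}
This implies $\sigma_{l-1}\le C(\sigma_l+h)^b$, because either $\sigma_l=q_l$ or $\sigma_l=\delta\ge\sigma_{l-1}$. After $k$ iterations we obtain $\delta\le Ch^{ab^k/2}$, which completes the proof.

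\smallskip
\emph{Step 4: the clusters keep their members.} Fix $l$, and put
\[
\sigma\coloneqq\sigma_{l-1},\qquad\xi\coloneqq q_l+h,\qquad\rho\coloneqq c_0\sigma^{1/a}.
\]
Here the constant $c_0$ is so small that $\rho\le\min\{1,\sigma/4\}$ and $C_1\rho^a\le\sigma/40$. Let $c_1\in(0,1]$ be a small constant, to be fixed below. If $\xi>c_1\rho^2$, then $\sigma\le C\xi^{a/2}$ and \eqref{recursion} holds. So assume
\begin{equation}\label{small}
\xi\le c_1\rho^2 .
\end{equation}
In particular $h\le\rho$ and $q_l\le\sigma/2$.

For $s\in\mathcal T$ choose $Y_s$ with at most $l$ values and $\norm{X_s-Y_s}\le q_l$. If $l\ge2$, let $s_0$ be a slow time at which $q_{l-1}$ is attained. Then $Y_{s_0}$ has distance at least $\sigma/2$ from every variable with at most $l-1$ values. So it takes $l$ values $p_i$, on events $\Omega_i$ of probability $m_i>0$, and replacing $p_i$ by $p_j$ shows that $\sqrt{m_i}\,|p_i-p_j|\ge\sigma/2$ for $i\ne j$. Therefore
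\begin{equation}\label{separated}
|p_i-p_j|\ge\sigma/2\quad(i\ne j),\qquad m_i\ge\sigma^2/C .
\end{equation}
If $l=1$, let $s_0$ be any slow time; then \eqref{separated} holds with $m_1=1$.

There is a slow time at which $\norm{X_s-X_{s_0}}\ge\delta/2>\rho$. Move from $s_0$ towards that time, stop when $\norm{X_s-X_{s_0}}$ first equals $\rho$, and call $I$ the interval covered. By \eqref{single} and Markov's inequality, $\sup_I|X_s-X_{s_0}|\le\sigma/20$ outside an event of probability at most $40\Delta/(\rho\sigma)$.

Fix $s\in I\cap\mathcal T$. Each of the events $|X_s-Y_s|>\sigma/20$ and $|X_{s_0}-Y_{s_0}|>\sigma/20$ has probability at most $400q_l^2/\sigma^2$. Since $\Delta\le\xi^2$ and $\rho\le\sigma$, we conclude that
\[
|Y_s-Y_{s_0}|<\sigma/4\quad\text{outside an event $B_s$ of probability at most }C\xi^2/\rho^2 .
\]
By \eqref{small} and \eqref{separated}, this probability is smaller than every $m_i$ if $c_1$ is small. Hence $Y_s$ has a value $p_i(s)$ in each of the $l$ disjoint open balls with centres $p_i$ and radius $\sigma/4$. It has at most $l$ values, so it has no others. Let $\widetilde Y_s$ be the variable equal to $p_i(s)$ on $\Omega_i$. Then $Y_s=\widetilde Y_s$ outside $B_s$, and so
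\begin{equation}\label{fixedcells}
\norm{X_s-\widetilde Y_s}\le C\xi/\rho\qquad\text{for all }s\in I\cap\mathcal T .
\end{equation}
The partition $(\Omega_i)$ and the masses $m_i$ in this approximation do not depend on $s$.

\smallskip
\emph{Step 5: too many approximate equilibria.} For $s\in I\cap\mathcal T$ let $z_s\coloneqq(\lambda_s,u_s,p_1(s),\dots,p_k(s))$, where $p_i(s)\coloneqq p_1(s)$ and $m_i\coloneqq0$ for $i>l$. From \eqref{fixedcells} we get
\[
\Bigl|\lambda_su_s+\sum_im_i\phi(p_i(s))-y\Bigr|\le C\xi/\rho,\qquad
\sqrt{m_i}\,|\nabla g_{u_s}(p_i(s))|\le h+C\xi/\rho .
\]
Since $\sqrt{m_i}\ge\rho/C$ for $i\le l$, it follows that $|G_m(z_s)|\le C\xi/\rho^2$.

For $j=1,\dots,J$ choose a time in $I$ at which $\norm{X_s-X_{s_0}}=j\rho/J$. Move from there towards $s_0$ until a slow time $s_j$ is met. By \eqref{fast}, this changes $X$ by at most $Ch$. Using \eqref{fixedcells} and \eqref{small}, we obtain for $i\ne j$ and small $c_1$
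\[
\mathrm{dist}(z_{s_i},z_{s_j})\ge\norm{\widetilde Y_{s_i}-\widetilde Y_{s_j}}\ge\frac\rho J-\frac{C\xi}{\rho}\ge\frac\rho{2J}.
\]
Now \eqref{P2} gives $\rho\le C(\xi/\rho^2)^a$, that is, $\sigma\le C\xi^{a^2/(1+2a)}$. This proves \eqref{recursion}.
\end{proof}

Letting $t_1\to\infty$ and then $t_0\to\infty$ in \eqref{holder}, we see that every solution of \eqref{flow} converges almost surely. In particular $\mu_t$ has a limit $\mu_\infty$, and
\begin{equation}\label{limit}
\W_2^2(\mu_t,\mu_\infty)\le C(\LL_t-\LL_\infty)^{\gamma_0}.
\end{equation}
By \eqref{diss}, $\mu_\infty$ is supported on the critical points of $g_{r(\mu_\infty)}$. The first variation of the loss at $\mu$ is $-g_{r(\mu)}$, which motivates the next definition.

\begin{defn}
A measure $\mu$ is \emph{locally optimal} if every point of its support is a local maximum, possibly degenerate, of $g_{r(\mu)}$.
\end{defn}

For all $\mu,\nu$ we have the identity
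\begin{equation}\label{convex}
\LL(\nu)-\LL(\mu)=\int g_{r(\mu)}\de(\mu-\nu)+\frac12|r(\nu)-r(\mu)|^2 .
\end{equation}
Applied to $\nu=(1-\varepsilon)\mu+\varepsilon\delta_\theta$ with $\varepsilon\to0$, it shows that every global minimizer of $\LL$ is locally optimal.

\begin{lem}\label{stable}
Suppose that A\ref{A2} holds and that $\mu$ is locally optimal. There is a constant $C'$, depending also on $\mu$, such that $\ell(\nu)\ge\LL(\mu)-C'\W_2^2(\nu,\mu)$ for all $\nu\in\M(\T^d)$.
\end{lem}

\begin{proof}
We may assume that $r(\mu)\ne0$ and that $w\coloneqq\W_2(\nu,\mu)$ is small. By \eqref{cover}, $g\coloneqq g_{r(\mu)}$ has finitely many critical points. So the support of $\mu$ is finite and consists of strict local maxima. Around each point $p$ of the support take a closed ball that contains no other critical point and on which $g<g(p)$ away from $p$. Choose $c_p$ strictly between $g(p)$ and the maximum of $g$ on the boundary of the ball, and let $U_p$ be the part of the ball where $g\ge c_p$. There is $\eta>0$ such that $\nabla g\cdot\nabla g_r>0$ on every $\partial U_p$ whenever $|r-r(\mu)|\le\eta$.

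Let $X_0\sim\nu$ and $Y\sim\mu$ be optimally coupled, and let $X_t$ solve \eqref{flow}. The event $X_0\notin U_Y$ has probability at most $C'w^2$. Until $|r_t-r(\mu)|$ first reaches $\eta$, no particle leaves a set $U_p$, and so $\E g(X_t)\le\E g(Y)+C'w^2$. By \eqref{convex} and the monotonicity of the loss, up to that time
\[
-C'w^2+\frac12|r_t-r(\mu)|^2\le\LL(\nu_t)-\LL(\mu)\le Cw .
\]
For small $w$ the value $\eta$ is therefore never reached, and the first inequality holds for all $t$.
\end{proof}

\begin{lem}\label{saddle}
Suppose that A\ref{A1} and A\ref{A2} hold and that $\mu_0$ is absolutely continuous. Then the Hessian of $g_{r(\mu_\infty)}$ is negative semidefinite on the support of $\mu_\infty$.
\end{lem}

\begin{proof}
We may assume $r(\mu_\infty)\ne0$, so that the support is a finite set of critical points. Let $p$ be a critical point whose Hessian $H$ has largest eigenvalue $\Lambda>0$. Write $w=w^++w^-$ for the splitting along the corresponding eigenspace $E$ and its orthogonal complement.

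Given $\eta>0$, there are a ball $B$ around $p$ and a time after which the difference $w$ of two mean-field trajectories in $B$ satisfies $|\dot w-Hw|\le\eta|w|$. If $\eta$ is small, the cone $|w^-|\le|w^+|$ is forward invariant, and inside it $|w^+|$ grows exponentially at rate at least $\Lambda/2$. Consider, for a large integer $j$, the positions at time $j$ whose trajectories stay in $B$ forever. No two of them differ by a nonzero vector of $E$. By Fubini's theorem they form a Lebesgue null set, and $\mu_j$ is absolutely continuous. Hence almost no trajectory converges to $p$, and $\mu_\infty(\{p\})=0$.
\end{proof}

We can now prove our main result.

\begin{thm}\label{main}
Suppose that A\ref{A1} and A\ref{A2} hold. There are $C,c,\gamma>0$, depending only on $\phi$ and $y$, for which the following assertions are true. Here $\Err_N$ is the error \eqref{error}, and $\eta_N\coloneqq N^{-1}+\LL_{c\log N}-\LL_\infty$, which tends to zero for every $\mu_0$.
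\begin{itemize}
\item[(I)] For every $\mu_0$ and every $N$,
\[
C^{-1}\bigl(\E|\LL_\infty-\LL^N_\infty|\bigr)^2\le\Err_N\le C\bigl(\eta_N+\E(\LL_\infty-\LL^N_\infty)_+\bigr)^\gamma .
\]
\item[(II)] We have $\Err_N\to0$ for all $\mu_0$ in a dense $G_\delta$ subset of $\M(\T^d)$. For each $\varepsilon>0$, we have $\limsup_N\Err_N\le\varepsilon$ for all $\mu_0$ in an open and dense subset.
\item[(III)] If $\mu_\infty$ is locally optimal, then $\Err_N\le C'\eta_N^\gamma$, where $C'$ depends also on $\mu_\infty$. This applies whenever $\LL_t\to\min\LL$, and in particular whenever $\LL_t\to0$.
\item[(IV)] If $\mu_0$ is absolutely continuous, the bound in \emph{(III)} holds unless $\mu_\infty$ has an atom at a critical point of $g_{r(\mu_\infty)}$ that has negative semidefinite Hessian and is not a local maximum.
\end{itemize}
\end{thm}

\begin{proof}
The lower bound in (I) holds because $\LL$ is Lipschitz. For the upper bound let $\beta\coloneqq1/(2d+8)$ and $T\coloneqq c\log N$. By \eqref{FG}, if $c$ is small, the left-hand side of \eqref{finite} has mean at most $CN^{-\beta}$. For $t\ge T$ we compare each system with its own state at time $T$. We apply Theorem \ref{rigid} to the mean-field flow and to each realization of the finite mixture. This gives
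\[
\Err_N\le C\Bigl(N^{-\beta}+(\LL_T-\LL_\infty)^{\gamma_0}+\E(\LL^N_T-\LL^N_\infty)^{\gamma_0}\Bigr).
\]
Moreover,
\[
\E(\LL_T^N-\LL_\infty^N)\le CN^{-\beta}+(\LL_T-\LL_\infty)+\E(\LL_\infty-\LL^N_\infty)_+ .
\]
Jensen's inequality yields (I) with exponent $\beta\gamma_0$. All quantities are bounded, so any smaller exponent works as well.

For (II), the function $\ell$ is an infimum of continuous functions on the compact metric space $\M(\T^d)$. It is thus upper semicontinuous, and by Baire's theorem its continuity points form a dense $G_\delta$. For $\eta>0$, the set where the oscillation of $\ell$ is smaller than $\eta$ is open and contains these points. For $\mu_0$ in this set, \eqref{FG} gives $\limsup_N\E|\ell(\mu_0^N)-\ell(\mu_0)|\le\eta$. Then $\limsup_N\Err_N\le C\eta^{\beta\gamma_0}$ by (I), and both claims follow.

For (III), apply Lemma \ref{stable} with $\mu=\mu_\infty$ and $\nu=\mu^N_T$. By \eqref{limit},
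\[
\E(\LL_\infty-\LL^N_\infty)_+\le C'\,\E\W_2^2(\mu_T^N,\mu_\infty)\le C'\eta_N^{\beta\gamma_0}.
\]
Inserting this in (I) proves (III) with $\gamma\coloneqq(\beta\gamma_0)^2$.

For (IV), if $r(\mu_\infty)=0$ then $\mu_\infty$ is locally optimal. Otherwise $\mu_\infty$ has finite support, and we combine (III) with Lemma \ref{saddle}.
\end{proof}

In (III) the error is polynomially small in $N$ when the loss converges exponentially, and polynomially small in $\log N$ when the loss converges polynomially. The next proposition shows that exceptional initial laws cannot be avoided in (II), even for generic experts.

\begin{prop}\label{example}
Let $n=2$ and $y=(1,0)$. For every expert close enough to $\phi_0(\theta)=\frac12(-\cos2\theta_1,\sin\theta_1)$ there is an initial law with $\liminf_N\Err_N>0$.
\end{prop}

\begin{proof}
For $\phi_0$, the components of any residual satisfy $r^{(1)}\ge\frac12$ and $|r^{(2)}|\le\frac12$, and
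\[
\dot\theta_1=r^{(1)}\sin2\theta_1+\tfrac12r^{(2)}\cos\theta_1 .
\]
So, whatever the residual, the velocity points strictly into the slabs $U_\pm\coloneqq\{|\theta_1\mp\pi/2|<\pi/4\}$ on a fixed neighbourhood of their boundaries. The same is true for nearby experts.

Consider laws with weights $w=(w_0,w_+,w_-)$ at three fixed points with $\theta_1=0,\pi/2,-\pi/2$. For $\phi_0$ the last two atoms do not move, and the first obeys
\[
\dot\theta_1=\cos\theta_1\Bigl(\bigl(2r^{(1)}-\tfrac14w_0\bigr)\sin\theta_1+\tfrac14(w_--w_+)\Bigr).
\]
It enters $U_+$ if $w_->w_+$, and it enters $U_-$ if $w_-<w_+$. Fix weights $w'$ and $w''$ of these two kinds, both near $(\frac13,\frac13,\frac13)$. The two outcomes persist for every expert $\phi$ close to $\phi_0$.

For such a $\phi$, let $A$ be the open set of weights for which the first atom enters $U_+$. Then $w'\in A$ and $w''\notin A$. Let $\mu_0$ have the weights $w\notin A$ nearest to $w'$; they are all positive. The open ball with centre $w'$ and radius $|w-w'|$ lies in $A$. By the central limit theorem, the empirical weights belong to this ball with probability tending to $\frac12$. On that event all the experts initialized at the first atom enter $U_+$, while their mean-field copies stay at a fixed positive distance from $U_+$.
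\end{proof}

\section{Genericity of the assumptions}\label{sec:generic}

Let $\mathcal R$ be the set of experts that satisfy A\ref{A1}. It is open, by the compactness of $\M(\T^d)$. Let $\mathcal G$ be the interior of the set of experts that satisfy both A\ref{A1} and A\ref{A2}.

The \emph{multiplicity} of a zero of a smooth map $G:\R^p\to\R^p$ is the dimension of the algebra of formal power series at that point, modulo the ideal generated by the components of $G$. We use three standard facts \cite[Section 5]{AGV}.
\begin{itemize}
\item If the multiplicity is $M<\infty$, the Taylor polynomial of $G$ of degree $M$ has the same multiplicity.
\item If $G$ is analytic, the multiplicity is finite if and only if the zero is isolated among the complex zeros.
\item In that case there is a complex ball around the zero in which every holomorphic map close enough to $G$ has at most $M$ zeros.
\end{itemize}
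We also use the semialgebraic {\L}ojasiewicz inequality \cite[Corollary 2.6.7]{BCR}: if $\varphi_1,\varphi_2$ are continuous semialgebraic functions on a compact semialgebraic set and $\varphi_2^{-1}(0)\subset\varphi_1^{-1}(0)$, then $|\varphi_1|\le C|\varphi_2|^a$ for some $C,a>0$.

\begin{lem}\label{kergin}
Let $Z_0$ be a compact subset of a $p$-dimensional submanifold $Z$ of a Euclidean space. Let $\mathcal F\subset C^\infty(Z,\R^p)$ be a compact family of maps whose zeros in $Z_0$ have finite multiplicity. There are $J\ge2$, $C>0$ and $a\in(0,1]$ such that every $G$ in a neighbourhood of $\mathcal F$ satisfies
\[
\min_{i\ne j}\mathrm{dist}(z^i,z^j)\le C\max_j|G(z^j)|^a\qquad\text{for all }z^1,\dots,z^J\in Z_0 .
\]
\end{lem}

\begin{proof}
By compactness and the pigeonhole principle, it suffices to treat maps $G$ near one $G_0\in\mathcal F$ and points near one $z_*\in Z_0$. The case $G_0(z_*)\ne0$ is trivial. Otherwise we work in a chart. Let $M$ be the multiplicity, let $P_0$ be the Taylor polynomial of $G_0$ at $z_*$ of degree $M$, and put $J\coloneqq M+1$.

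By the facts above, there are a closed ball $B$ around $z_*$ and a closed ball $\mathcal P$ around $P_0$, in the space of polynomial maps of degree at most $M$, such that no $P\in\mathcal P$ has $J$ distinct zeros in $B$. The {\L}ojasiewicz inequality on $\mathcal P\times B^J$ gives the desired bound for all $P\in\mathcal P$ and all points of $B$.

Given $G$ and $z^1,\dots,z^J$, consider the Kergin interpolant \cite{Ker,Mic}
\[
P(z)\coloneqq\sum_{j=0}^M\int_{\Sigma_j}D^jG\Bigl(\sum_{i=1}^{j+1}t_iz^i\Bigr)[z-z^1,\dots,z-z^j]\de t,
\]
where $\Sigma_j$ is the standard $j$-simplex with the uniform measure of mass $1/j!$. It has degree at most $M$ and agrees with $G$ at $z^1,\dots,z^J$. By the formula, $P\to P_0$ as $G\to G_0$ and all $z^j\to z_*$. Hence $P\in\mathcal P$ on a suitable neighbourhood, and the bound for $P$ is the bound for $G$.
\end{proof}

\begin{thm}\label{generic}
The open set $\mathcal G$ is dense in $\mathcal R$. Moreover:
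\begin{itemize}
\item[(I)] if $\max_j|y_j|\ge1$, the elements of $\mathcal G$ form an open and dense subset of the class of experts with $|f|\le1$;
\item[(II)] if $n\le3d+1$, then $\mathcal G$ is dense in $C^\infty(\T^d,\R^n)$.
\end{itemize}
\end{thm}

\begin{proof}
Let $V_D$ be the space of $\R^n$-valued trigonometric polynomials of degree at most $D$ in each variable. Every nonempty open set of experts meets $V_D$ in a nonempty open subset of $V_D$, for all large $D$. The elements of $V_D$ extend to $(\CC/2\pi\mathbb Z)^d$, which we regard as an algebraic variety through the coordinates $e^{i\theta_j}$. We also put $\Sp_\CC\coloneqq\{u\in\CC^n:\sum_ju_j^2=1\}$ and extend the dot product bilinearly.

We use the following counting principle. If $D\ge2P$, Hermite interpolation lets us prescribe the values and first derivatives of an element of $V_D\otimes\CC$ at any $P$ distinct complex points. Consider $q$ independent affine conditions on such data, depending algebraically on a parameter in a variety of dimension less than $q$. The pairs formed by a parameter and a solution $\phi$ make up a variety of dimension less than $\dim V_D$. So the $\phi$ that solve the conditions for some parameter lie in a proper algebraic subset, and the real ones form a null set in $V_D$. The same count applies to real points and real semialgebraic parameters.

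\smallskip
\emph{Step 1: critical points.} Suppose that $g_u$ has a nonisolated complex critical point for some $u\in\Sp_\CC$. Then there is a nonconstant holomorphic arc of critical points, and $g_u$ is constant along it. So there are distinct points $p_0,\dots,p_n$ and a number $v$ with
\[
g_u(p_j)=v,\qquad\nabla g_u(p_j)=0,\qquad0\le j\le n .
\]
These are $(n+1)(d+1)$ independent conditions, and the parameter $(u,v,p_0,\dots,p_n)$ has dimension $n+(n+1)d$. Hence, for large $D$ and almost every $\phi\in V_D$, all complex critical points of all $g_u$ are isolated.

Let $\mathcal U\subset\mathcal R$ be open and nonempty. Choose such a $\phi$ in $\mathcal U$, and apply Lemma \ref{kergin} to the family $\{\nabla g_u:u\in\Sp^{n-1}\}$. We obtain a nonempty open set $\mathcal U_1\subset\mathcal U$ on which \eqref{P1} holds with one fixed $k$.

\smallskip
\emph{Step 2: equilibria.} For $1\le l\le k$ put $L\coloneqq l+n+2$, and consider the conditions
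\begin{equation}\label{bad}
\lambda u_j+\sum_{i=1}^lm_i\phi(p_{ij})=y',\qquad\nabla g_{u_j}(p_{ij})=0,\qquad i\le l,\quad j\le L .
\end{equation}
The parameters are $\lambda\in\CC$, $y'\in\CC^n$, $m_i\in\CC\setminus\{0\}$, $u_j\in\Sp_\CC$ and $lL$ distinct complex points $p_{ij}$. There are $L(n+ld)$ independent conditions, and the parameter has dimension
\[
1+n+l+L(n-1)+Lld=L(n+ld)-1 .
\]
So, for large $D$, we can choose $\phi\in\mathcal U_1\cap V_D$ that has the property of Step 1 and for which no system \eqref{bad} is solvable.

We claim that, for this $\phi$ and every probability vector $m\in\R^k$, each real zero of $G_m$ is isolated among the complex zeros. Otherwise a nonconstant holomorphic arc of zeros $\zeta\mapsto(\lambda,u,p_1,\dots,p_k)$, defined on a disc, passes through it. Differentiate the first equation in $G_m=0$ and take the dot product with $u$. Since $u\cdot u'=0$ and $\nabla g_u(p_i)=0$, we find that $\lambda$ is constant.

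Suppose that some $p_i$ with $m_i>0$ is nonconstant. Discard the indices of zero mass, merge the arcs $p_i$ that coincide identically by adding their masses, and absorb the constant arcs into $y'$. There remain $l\ge1$ distinct nonconstant arcs. Each coincidence $p_i(\zeta_j)=p_{i'}(\zeta_{j'})$ with $(i,j)\ne(i',j')$ defines a proper analytic subset of the polydisc. Hence we can choose $\zeta_1,\dots,\zeta_L$ so that the points $p_i(\zeta_j)$ are all distinct. This solves \eqref{bad}, a contradiction.

So all $p_i$ with $m_i>0$ are constant, and therefore real. With $\mu\coloneqq\sum_im_i\delta_{p_i}$ we have $\lambda u(\zeta)=r(\mu)$. If $\lambda\ne0$, then $u$ is constant. If $\lambda=0$, then $r(\mu)=0$ and $u(\zeta)\in\ker K(\mu)\otimes\CC$. By A\ref{A1} this space meets $\Sp_\CC$ in at most two points, so again $u$ is constant. The remaining $p_i$ are critical points of one function $g_u$, and they are constant by Step 1. The whole arc is then constant, which proves the claim.

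Apply Lemma \ref{kergin} to the compact family $\{G_m\}$, with $\lambda$ ranging over $[0,|y|+\max|\phi|+1]$. We find that \eqref{P2} holds for all experts near $\phi$. The distances are bounded, so we may use the same $C_0$ and $a$ in \eqref{P1} and \eqref{P2}. Thus $\phi\in\mathcal G\cap\mathcal U$, and $\mathcal G$ is dense in $\mathcal R$.

\smallskip
\emph{Step 3: density of $\mathcal R$.} If $\max_j|y_j|\ge1$, an expert with $|f|<1$ cannot fit the data, so it belongs to $\mathcal R$. These experts form an open set that is dense in the class $|f|\le1$. This proves (I).

For (II) we may assume $n\ge2$. Suppose that $\phi\notin\mathcal R$. By Carath\'eodory's theorem there are a two-dimensional subspace $W\subset\R^n$, distinct points $p_1,\dots,p_l\in\T^d$ with $l\le n+1$, and positive masses with sum one, such that
\[
\sum_im_i\phi(p_i)=y,\qquad\nabla g_u(p_i)=0\quad\text{for all $u\in W$ and all $i$}.
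\]
These are $n+2ld$ independent conditions, with $2(n-2)+ld+l-1$ parameters. The difference is $l(d-1)+5-n$, which is positive if $l\ge3$ and $n\le3d+1$. So the case $l\ge3$ occurs only for a null set of $\phi\in V_D$, when $D$ is large.

If $l\le2$, set $p_2=p_1$ when $l=1$. Some nonzero $u\in W$ is orthogonal to $\phi(p_1)-\phi(p_2)$. Hence $y$ is a critical value of the map
\[
(t,p_1,p_2)\in\R\times\T^d\times\T^d\longmapsto t\phi(p_1)+(1-t)\phi(p_2).
\]
By Sard's theorem, for any $\phi$ this fails for $\phi+v$, for almost every constant $v\in\R^n$. By Fubini's theorem this case is also null in $V_D$. Thus $\mathcal R$ is dense, and so is $\mathcal G$.
\end{proof}

Theorems \ref{main} and \ref{generic}, together with \eqref{limit}, prove Theorem \ref{informal}.

\section{Experts given by quantum circuits}\label{sec:quantum}

We call \emph{quantum expert} a function $f(\theta,x)=\langle0|U^\dagger(\theta,x)\,\mathcal O\,U(\theta,x)|0\rangle$, where $\mathcal O$ is an observable on finitely many qubits with $\norm{\mathcal O}\le1$ and
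\begin{equation}\label{circuit}
U(\theta,x)=V_M(x)e^{-\frac i2\theta_{j_M}P_M}\cdots V_1(x)e^{-\frac i2\theta_{j_1}P_1}V_0(x).
\end{equation}
Here the $V_\alpha(x)$ are unitary, the $P_\alpha$ are Pauli strings up to sign, and $j_\alpha\in\{1,\dots,d\}$. These are the circuits of \cite{MPD} with Pauli generators, except that a parameter may enter several gates. A quantum expert is a trigonometric polynomial with $|f|\le1$.

\begin{lem}\label{realize}
Let $\phi$ be a quantum expert and let $\varepsilon\in(0,1)$. Let $\psi$ be an $\R^n$-valued trigonometric polynomial such that, in each component, the moduli of the sine and cosine coefficients sum to at most $\varepsilon$. Then $(1-\varepsilon)\phi+\psi$ is a quantum expert.
\end{lem}

\begin{proof}
Let $\omega\in\mathbb Z^d$. On one qubit apply the gate $e^{-\frac i2\operatorname{sgn}(\omega_j)\theta_jY}$ exactly $|\omega_j|$ times, for each $j$. The observables $\pm Z$ and $\pm X$ then have expectations $\pm\cos(\omega\cdot\theta)$ and $\pm\sin(\omega\cdot\theta)$.

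The $j$-th component of $(1-\varepsilon)\phi+\psi$ is a convex combination, with weights $\pi_\alpha(x_j)$, of the given expert, of finitely many such functions, and of zero. Run the corresponding circuits on separate registers, with observables $\mathcal O_\alpha$. Prepare one further register in the state $\sum_\alpha\sqrt{\pi_\alpha(x_j)}\,|\alpha\rangle$. The observable $\sum_\alpha|\alpha\rangle\langle\alpha|\otimes\mathcal O_\alpha$ has norm at most one and the required expectation.
\end{proof}

\begin{thm}[time-uniform mean-field limit of quantum neural networks]
Suppose that $\max_j|y_j|\ge1$ or that $n\le3d+1$. Every quantum expert is a $C^\infty$ limit of quantum experts in $\mathcal G$. Theorems \ref{rigid} and \ref{main} hold for each of the latter, and they continue to hold after any sufficiently small change of its gates $V_\alpha(x_j)$ and of its observable.
\end{thm}

\begin{proof}
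Let $\phi$ be a quantum expert and let $\varepsilon\in(0,1)$. By Theorem \ref{generic}, $(1-\varepsilon)\phi$ lies in the closure of the open set $\mathcal G$. So there are trigonometric polynomials $\psi$, arbitrarily small in $C^\infty$, with $(1-\varepsilon)\phi+\psi\in\mathcal G$. The sum of the moduli of the Fourier coefficients is continuous in the $C^\infty$ topology, so Lemma \ref{realize} applies when $\psi$ is small. The last assertion holds because $\mathcal G$ is open and the expert depends continuously on the gates and on the observable.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have extended the mean-field limit of \cite{MPD}, in Wasserstein distance and pathwise, from bounded time intervals to the whole of training. Under either hypothesis of Theorem \ref{informal}, a generic expert cannot move far without lowering the loss, whatever the number of experts. As a consequence the mean-field flow always converges, and the validity of the limit at infinite time is decided by the final loss alone. The limit is valid for generic initial laws and whenever training ends at a locally optimal distribution, and it can fail for exceptional laws.

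The following questions remain open.
\begin{itemize}
\item Is the uniform law nonexceptional for a generic expert? By Theorem \ref{main}(IV), it would suffice to show that a positive mass generically does not stop at a saddle with semidefinite Hessian.
\item Can A\ref{A1} be removed? It is a real restriction only when $n>3d+1$ and the data can be fitted exactly.
\item Are our assumptions generic within a fixed circuit architecture? The approximation in Section \ref{sec:quantum} adds qubits and reuses parameters.
\item What is the best exponent in \eqref{holder}? Our constants come from compactness, and we do not control their dependence on $d$ and $n$.
\end{itemize}

\end{document}
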